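# On the Density Thresholds for k-Coloring and Min k-Partition

Claude

*Autonomous unpublished manuscript*

## Abstract

Min $k$-Partition asks for the fewest edges whose deletion makes a graph $k$-colorable. We show that for fixed $k\ge3$, on unweighted $n$-vertex graphs of minimum degree at least $\alpha n$, the problem has three phases. For $\alpha\le\frac{k-3}{k-2}$ it is NP-hard to approximate within $n^{2-\epsilon}$. For $\frac{k-3}{k-2}<\alpha<\frac{k-2}{k-1}$ it is equivalent to Min 2CNF Deletion, up to constant factors and under randomized polynomial-time reductions, and so can be approximated within $O(\sqrt{\log n})$. For $\alpha>\frac{k-2}{k-1}$ it has a randomized polynomial-time approximation scheme.

Both algorithms remain polynomial when the minimum degree exceeds the relevant threshold by only $n\log\log n/\log n$. If 3SAT needs randomized time $2^{N^{1-o(1)}}$, neither guarantee is possible with an excess of $n/(\log n)^{1+\epsilon}$. The main tool is a new coloring algorithm. It decides $k$-colorability in deterministic time $2^{O(n/h)}n^{O(1)}$ when the minimum degree exceeds the first threshold by $h$, whereas Edwards's classical method takes time $n^{O(n/h)}$. Under the same hypothesis, we also locate the transition that occurs as the number of edges approaches the Turán number.

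## 1 Introduction

Suppose that $k$ frequencies must be shared among $n$ transmitters, some pairs of which interfere when they use the same frequency. A good allocation leaves few interfering pairs. This leads to the following problem.

**Min $k$-Partition**

**Input:** A simple graph $G=(V,E)$ with $n$ vertices.

**Goal:** Color $V$ with $k$ colors so that as few edges as possible are monochromatic.

Kann, Khanna, Lagergren, and Panconesi [KKLP97], following Petrank [Pet94], asked how the approximability of this problem depends on the density of $G$. For $k\ge3$ they proved that a ratio of $n^{2-\epsilon}$ is NP-hard to achieve at every fixed edge density below the Turán density. For $k=3$ they achieved the ratio $\epsilon n^2$. Later additive schemes for Max $k$-Cut [MS08] give $O(n^2/\sqrt{\log n})$ for every fixed $k$.

Their dense hard instances are obtained by padding, so the result leaves open what happens when *every* vertex has large degree. Put
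$$\theta_3=\frac{k-3}{k-2},\qquad \theta_2=\frac{k-2}{k-1}.$$
Edwards [Edw86] proved that $k$-colorability of graphs of minimum degree at least $\alpha n$ is in P for fixed $\alpha>\theta_3$, and is NP-complete otherwise. His method tries all colorings of a suitable dominating set and then solves 2SAT; see also [NS11]. At minimum degree $\theta_3n+h$ it takes time $n^{O(n/h)}$, which is polynomial only if $h$ is linear in $n$.

For minimization, approximation schemes are known for everywhere dense instances of Min 2-Partition and related problems [AKK95, BFK03]. Karpinski and Schudy [KS09] extended them to *fragile* constraints, where changing one variable of a satisfied constraint always violates it. Coloring constraints with $k\ge3$ are not fragile. Recent work treats non-fragile constraints on complete instances [ALS25, CFLL26].

We prove the following for fixed $k\ge3$. The approximation algorithms are randomized. SH denotes the hypothesis that 3SAT needs randomized time $2^{N^{1-o(1)}}$.

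- At minimum degree $\theta_3n+h$, $k$-colorability can be decided in time $2^{O(n/h)}n^{O(1)}$. In particular, 3-colorability is in P for minimum degree $n/\log n$. Under SH, the exponent cannot be lowered to $(n/h)^{1-\epsilon}$.

- The polynomial-time approximability of Min $k$-Partition is given by the table below, for every fixed $\epsilon>0$. The negative entries assume SH. Thus both transitions occur at an excess of $n/(\log n)^{1\pm o(1)}$.

| Promised minimum degree | Achievable ratio | Not achievable |
|---|---|---|
| up to $\theta_3n+\frac{n}{(\log n)^{1+\epsilon}}$ | $O(n^2/\log n)$ | $n^2/(\log n)^{1+\epsilon}$ |
| from $\theta_3n+\frac{n\log\log n}{\log n}$ to $\theta_2n+\frac{n}{(\log n)^{1+\epsilon}}$ | $O(\sqrt{\log n})$ | an approximation scheme |
| from $\theta_2n+\frac{n\log\log n}{\log n}$ | $1+\epsilon$ | |

- At minimum degree $\alpha n$, with $\theta_3<\alpha<\theta_2$ fixed, the problem is equivalent to Min 2CNF Deletion up to constant factors and polynomial changes in size. The best ratio for that problem remains open.

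- On graphs with at least $(1-1/k)n^2/2-qn$ edges, there is an approximation scheme if $q=O(\log n)$. If $(\log n)^{1+\epsilon}\le q\le n$, the ratio $O(q^2/\log n)$ is achievable, and under SH the ratio $q^2/(\log n)^{1+\epsilon}$ is not. This describes the window around the Turán threshold found in [KKLP97].

The main difficulty is to do without a dominating set. A sample whose size depends only on $n/h$ restricts most vertices to two colors, but the remaining vertices are too many to enumerate. We give each of them a default color, chosen so that learning of any *other* color at that vertex would shorten many color lists. If the defaults cannot be extended, the implication graph of 2SAT names just two vertices, one of which must leave its default. We therefore branch a constant number of ways rather than $n$ ways. When the graph is not colorable, a maximum flow replaces the single implication path.

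Several ingredients are borrowed. Exhaustive sampling comes from [Edw86, AKK95]. Total list size is a familiar measure of progress in colorability testing [AK02, BS23]. Implication graphs appear in [APT79], and flows in them underlie roof duality [BH02]. Passing doubtful vertices to an additive algorithm follows [KS09], and for linear excess our approximation scheme is close to theirs.

Section 2 gives definitions. Section 3 presents the coloring algorithm, Section 4 the approximation algorithms, and Section 5 the lower bounds.

## 2 Definitions

Throughout, $k$ is fixed, and implicit constants may depend on it. Randomized algorithms succeed with probability at least $2/3$.

Our algorithms apply to general binary constraints. A *binary instance* is a simple graph with a set of forbidden color pairs for each edge. If the edge $uv$ forbids giving $c$ to $u$ and $c'$ to $v$, we say that $(u,c)$ and $(v,c')$ *conflict*. A *coloring* is any map $V\to[k]$, and its *cost* is the number of edges that it violates. The least cost is denoted by $\gamma$, or by $\gamma(G,k)$ for Min $k$-Partition. As in [KKLP97], performance ratios are measured against $\max\{1,\gamma\}$.

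Given a coloring $x$, let $a_c(v)$ be the number of neighbors $u$ of $v$ such that $(u,x(u))$ conflicts with $(v,c)$. Put $m(v)=a_{x(v)}(v)$. If $x$ is optimal, then
$$m(v)=\min_c a_c(v),\qquad \sum_v m(v)=2\gamma. \tag{1}$$

**Definition 1 (Spread Coloring)** *A coloring is $(r,D)$-spread if, for every vertex $v$ and every set $T$ of $r$ colors, $\sum_{c\in T}a_c(v)\ge D$.*

In the algorithms, $D$ is given, $0<D\le n/2$, and $K=n/D$.

**Lemma 1** *Let $r\in\{2,3\}$, $k\ge r$, and $h>0$. In an instance of Min $k$-Partition with minimum degree $\delta\ge\theta_rn+h$, every coloring of cost at most $hn/(4k^2)$ is $(r,h/2)$-spread.*

**Proof of Lemma 1** Let $w$ be the cost, and put $b=n-\delta\le n/(k-r+1)-h$. Let $M\ge n/k$ be the size of the largest color class. Each vertex of this class has at least $M-b$ neighbors in it. Hence $w\ge M(M-b)/2$, and $M\le b+2kw/n$. The number of neighbors of a vertex that use one of $r$ given colors is therefore at least
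$$\delta-(k-r)M\ge n-(k-r+1)b-2k^2w/n\ge h/2. \qquad\square$$

Min 2CNF Deletion asks for an assignment that violates the fewest clauses of a 2CNF formula. Unit clauses and repeated clauses are allowed. On $n$ variables it can be approximated within $O(\sqrt{\log n})$ in randomized polynomial time [ACMM05].

The *Satisfiability Hypothesis* (SH) of Stearns and Hunt [SH90], in randomized form, says that for no $\epsilon>0$ can 3SAT with $N$ clauses be decided in randomized time $2^{O(N^{1-\epsilon})}$. See [MBD+26] for its use in place of the Exponential Time Hypothesis, which we do not assume.

## 3 Coloring Graphs of Large Minimum Degree

**Theorem 1** *Let $k\ge3$. If a binary instance has a $(3,D)$-spread coloring of cost zero, then a coloring of cost zero can be found deterministically in time $2^{O(K)}n^{O(1)}$. In particular, for $h>0$, $k$-colorability of graphs with minimum degree at least $\theta_3n+h$ can be decided in time $2^{O(n/h)}n^{O(1)}$.*

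We state the two lemmas behind this theorem in forms that tolerate violated edges, since Section 4 needs them too.

A *restriction* $I$ divides $V$ into sets $P$ and $W$. It gives each $u\in P$ a list of two colors, and each $v\in W$ a *default* color $d(v)$. Let $\operatorname{opt}(I)$ be the least cost of a coloring that obeys all lists and defaults.

A restriction is an instance of Min 2CNF Deletion. Each $u\in P$ is a variable, whose two literals are the statements $[u=c]$ for $c$ in its list. The edges contribute as follows.

- An edge $uu'$ inside $P$ gives the clause $\neg[u=c]\vee\neg[u'=c']$ for each conflicting pair of listed colors.
- An edge $vu$ with $v\in W$ and $u\in P$ gives the unit clause $\neg[u=c]$ for each listed $c$ such that $(u,c)$ conflicts with $(v,d(v))$.
- An edge inside $W$ contributes a constant.

An edge of the first two kinds violates one clause if the edge is violated, and none otherwise.

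**Lemma 2 (Pair Lemma)** *Given a restriction $I$, one can compute in polynomial time a multiset $\mathcal F$ of pairs of vertices of $W$, where the two vertices of a pair may coincide, with the following property. Let $z$ be any coloring. Let $E_0$ contain every edge violated by $z$, and every edge at a vertex of $P$ whose list $z$ disobeys. Then:*

*(a) $\operatorname{opt}(I)\le|\mathcal F|+|E_0|$.*

*(b) All but at most $8|E_0|$ of the pairs contain a vertex $v$ that has $z(v)\ne d(v)$ and lies on an edge outside $E_0$.*

**Proof of Lemma 2** Build a directed multigraph on the literals, a source $\top$, and a sink $\bot$. A clause $\ell\vee\ell'$ gives arcs $\neg\ell\to\ell'$ and $\neg\ell'\to\ell$. A unit clause $\ell$ gives arcs $\top\to\ell$ and $\neg\ell\to\bot$. An edge inside $W$ that is violated by the defaults gives an arc $\top\to\bot$. Label each arc by the edge it came from. An edge labels at most eight arcs.

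Compute a maximum family of arc-disjoint paths from $\top$ to $\bot$. For each path, put into $\mathcal F$ the endpoints in $W$ of the labels of its first and last arcs. For a path with one arc, these are the two endpoints of its label.

Let $z'$ be obtained from $z$ by moving each vertex of $P$ that is off its list to a listed color. Then $z'$ satisfies every edge outside $E_0$, and agrees with $z$ on $W$.

To prove (b), note that at most $8|E_0|$ paths carry a label from $E_0$. Take any other path, and suppose that $z$ gives both vertices of its pair their defaults. If the path has one arc, its label is violated by $z$, a contradiction. Otherwise $z'$ satisfies all the clauses used by the path. So its first literal is true, each literal implies the next, and its last literal is false. This is again a contradiction.

To prove (a), use Menger's theorem to find $|\mathcal F|$ arcs that separate $\top$ from $\bot$. Delete the edges that label them, together with all arcs of those edges. Let $R$ be the set of literals still reachable from $\top$. The remaining network is unchanged if we reverse all arcs, negate all literals, and exchange $\top$ with $\bot$. So if $\neg\ell\in R$, then $\bot$ is reachable from $\ell$, and $\ell\notin R$.

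We may therefore make all literals of $R$ true. Color the other vertices of $P$ according to $z'$, and use the defaults on $W$. All remaining unit clauses and all remaining edges inside $W$ are satisfied. If a remaining clause $\ell\vee\ell'$ has $\neg\ell\in R$, then $\ell'\in R$. Hence a remaining clause can fail only if $R$ sets neither of its variables, and then its edge belongs to $E_0$. $\square$

The algorithm records what it has learned in *candidate sets* $S(u)\subseteq[k]$, all initially equal to $[k]$. A color $c$ is *heavy at $v$* if at least $D/4$ neighbors $u$ have a color in $S(u)$ that conflicts with $(v,c)$. Otherwise it is *light at $v$*.

To *apply* $(v,c)$ is to remove all colors that conflict with $(v,c)$ from the candidate sets of the neighbors of $v$. We apply $(v,c)$ only when $c$ is heavy at $v$. This lowers $\sum_u|S(u)|$ by at least $D/4$, so a sequence of applications has length at most $4kK$.

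To *classify* a vertex $v$, we proceed as follows. If at least two colors are light at $v$, put $v$ in $P$ with two of them as its list. Otherwise put $v$ in $W$. Its default is its light color if it has one, and is arbitrary if not. Thus at a vertex of $W$, every color other than the default is heavy.

**Lemma 3** *Let $x$ be $(3,D)$-spread, and suppose that $x(u)\notin S(u)$ for at most $D/8$ vertices $u$. If $m(v)\le D/4$ and two distinct colors $c,c'$ are light at $v$, then $x(v)\in\{c,c'\}$.*

**Proof of Lemma 3** Both $a_c(v)$ and $a_{c'}(v)$ are less than $D/4+D/8$. Hence $a_c(v)+a_{c'}(v)+m(v)<D$, so the colors $c,c',x(v)$ cannot be distinct. $\square$

**Proof of Theorem 1** Use the following recursive procedure. Classify all vertices, and test the resulting restriction $I$ with a 2SAT algorithm. If $\operatorname{opt}(I)=0$, output a solution. Otherwise take one pair from $\mathcal F$, if there is one. For each vertex $v$ of the pair and each color $c$ heavy at $v$, open a branch in which $(v,c)$ is applied. The search tree has degree at most $2k$ and depth at most $4kK$.

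Let $x$ be the promised coloring. Call a node *correct* if $x(u)\in S(u)$ for all $u$. The root is correct. At a correct node, $x$ obeys the lists by Lemma 3, so Lemma 2 applies with $z=x$ and $E_0=\emptyset$. If $\operatorname{opt}(I)>0$, then $\mathcal F$ is nonempty, and the chosen pair contains a vertex $v$ with $x(v)\ne d(v)$. The color $x(v)$ is heavy at $v$, and applying $(v,x(v))$ gives a correct child. A deepest correct node therefore has $\operatorname{opt}(I)=0$.

The statement about $k$-colorability follows from Lemma 1. $\square$

## 4 Approximating Min k-Partition

Our main result reduces the problem to Min 2CNF Deletion. The loss is a constant that does not depend on the density.

**Theorem 2** *Let $k\ge3$, and suppose that Min 2CNF Deletion on at most $n$ variables can be approximated within $\rho(n)$ in polynomial time. A coloring of cost $O(\rho(n))\gamma$ can be found in randomized time $K^{O(K)}n^{O(1)}$*

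*(a) for binary instances that have a $(3,D)$-spread optimal coloring, and*

*(b) for Min $k$-Partition with minimum degree at least $\theta_3n+h$, where $h>0$ and $K=2n/h$.*

We need two more lemmas. The first gives an algorithm whose additive error falls as $1/t$ in time $k^t$, at the price of a small relative error. It combines exhaustive sampling with multiplicative weights [FS97].

**Lemma 4** *Consider a binary instance on $N$ vertices in which giving color $c$ to $v$ has an extra cost $\pi(v,c)\in[0,\infty]$. Let its optimum be $\gamma'<\infty$. For $0<\epsilon\le1$ and an integer $t\ge1$, one can find with probability at least $0.9$ a coloring of cost at most*
$$(1+\epsilon)\gamma'+O\!\left(\frac{N^2}{\epsilon t}\right),$$
*in time $k^t$ times a polynomial in the input size, $t$, and $1/\epsilon$.*

**Proof of Lemma 4** Subtracting constants, we may assume that $\min_c\pi(v,c)=0$ for every $v$. No optimal coloring uses a color with $\pi(v,c)>N$, so discard such colors.

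Let $p$ and $p'$ assign a distribution on colors to each vertex. Put $Q(p,p')=\sum p(v,c)p'(u,c')$, where the sum is over ordered conflicting pairs, and put $\pi(p)=\sum p(v,c)\pi(v,c)$. The form $Q$ is symmetric. Independent rounding of $p$ has expected cost $f(p)=Q(p,p)/2+\pi(p)$, and the method of conditional expectations finds a coloring at least as good.

Fix an optimal coloring $x$, viewed as an assignment of point masses, and set $\eta=\epsilon/60$. Draw vertices $u_1,\dots,u_t$ independently and uniformly. The algorithm tries all $k^t$ sequences of colors for them. We analyze the sequence given by $x$.

Let $p_1(v,\cdot)$ be uniform on the colors remaining at $v$. Define
$$\ell_i(v,c)=\mathbf 1\big[(v,c)\text{ conflicts with }(u_i,x(u_i))\big]+\frac{1-\eta}{N}\sum_{(u,c')}p_i(u,c')+\frac{2\pi(v,c)}N,$$
where the sum is over the pairs that conflict with $(v,c)$. Let $p_{i+1}(v,c)$ be proportional to $p_i(v,c)e^{-\eta\ell_i(v,c)/2}$. The algorithm rounds every $p_i$ and keeps the best coloring. Inverse polynomial precision suffices for these computations.

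Since $0\le\ell_i\le4$, we have $e^{-\eta\ell_i/2}\le1-\frac\eta2(1-\eta)\ell_i$. Comparing the total unnormalized weight at $v$ with the weight of $x(v)$ gives
$$(1-\eta)\sum_{i}\sum_c p_i(v,c)\ell_i(v,c)\le\sum_i\ell_i(v,x(v))+\frac{2\ln k}{\eta}.$$
Sum over $v$, multiply by $N$, and take expectations. Since $u_i$ is independent of $p_i$,
$$(1-\eta)\sum_i\mathbb E\big[Q(p_i,x)+(1-\eta)Q(p_i,p_i)+2\pi(p_i)\big]\le\sum_i\mathbb E\big[2\gamma'+(1-\eta)Q(p_i,x)\big]+\frac{2N^2\ln k}{\eta}.$$
The terms $Q(p_i,x)$ cancel, and so
$$\frac1t\sum_i\mathbb E f(p_i)\le\frac1{(1-\eta)^2}\left(\gamma'+\frac{N^2\ln k}{\eta t}\right)\le(1+6\eta)\gamma'+\frac{4N^2\ln k}{\eta t}.$$
Now apply Markov's inequality to the amount by which the cost of the output exceeds $\gamma'$. $\square$

The second lemma separates two kinds of troublesome vertices. Those in $A$ appear expensive under every color. Those in $X$ have too few relevant neighbors in the sample. All mistakes are confined to a set $B$ whose total degree is at most $\epsilon\gamma$, however small $\gamma$ is.

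**Lemma 5 (Sampling Lemma)** *Let $r\in\{2,3\}$ and $0<\epsilon\le1$, and let $x$ be an optimal coloring that is $(r,D)$-spread. From the colors of $O(K\log(K/\epsilon))$ random vertices under $x$, one can compute nonempty lists $L(v)$ and disjoint sets $A,X$ such that $|L(v)|<r$ outside $A\cup X$. With probability at least $0.9$ there is a set $B$ such that:*

*(i) $n|B|\le\epsilon\gamma$, $|A|\le97\gamma/D$, and $|X|\le D/16$;*

*(ii) $x(v)\in L(v)$ for all $v\notin B$;*

*(iii) $a_c(v)\le16m(v)$ for all $v\in A\setminus B$ and $c\in L(v)$;*

*(iv) $m(v)\le D/(32kK)$ for all $v\in X\setminus B$.*

**Proof of Lemma 5** Draw $s=\lambda K$ vertices independently and uniformly. Here $\lambda=O(\log(K/\epsilon))$ is chosen so that $s$ is an integer and
$$\zeta:=400k\,e^{-\lambda/1600}\le\frac{\epsilon}{1400kK^2}.$$
Let $\hat a_c(v)$ be $n/s$ times the number of samples counted by $a_c(v)$. This number of samples is binomial with mean $\lambda a_c(v)/D$. Put $\mu(v)=\min_c\hat a_c(v)$, and define
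$$L(v)=\{c:\hat a_c(v)\le\max(4\mu(v),D/6)\},$$
$$A=\{v:\mu(v)\ge D/24\},\qquad X=\{v\notin A:|L(v)|\ge r\}.$$

Call $v$ *misjudged* in either of two cases:

- $m(v)\le D/200$ and $\hat a_{x(v)}(v)\ge D/24$;
- $m(v)>D/200$ and $\hat a_c(v)\notin[a_c(v)/2,\,2a_c(v)]$ for some $c$.

By the Chernoff bound, the first case has probability at most
$$\left(\frac{24e\,m(v)}D\right)^{\lambda/24}\le\frac{66\,m(v)}D\,3^{1-\lambda/24}.$$
In the second case, (1) shows that every $a_c(v)$ exceeds $D/200$, so the probability is at most $2ke^{-\lambda/1600}$. In both cases it is at most $\zeta m(v)/D$.

If $v\in X$, then $r$ colors have estimates at most $D/6$. Since $x$ is spread, one of them has $a_c(v)\ge D/3$. Hence $\Pr[v\in X]\le ke^{-\lambda/24}\le\zeta$.

Let $B$ consist of the misjudged vertices and the vertices of $X$ with $m(v)>D/(32kK)$. Then (iv) holds, and $\Pr[v\in B]\le33kK\zeta\,m(v)/D$. Therefore
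$$\mathbb E[n|B|]\le66kK^2\zeta\gamma,\qquad \mathbb E|X|\le\zeta KD.$$
By Markov's inequality, the bounds on $|B|$ and $|X|$ in (i) hold together with probability at least $0.9$. (If $\gamma=0$, then $B$ is always empty.)

Let $v\notin B$. If $m(v)\le D/200$, then $\hat a_{x(v)}(v)<D/24$, so $x(v)\in L(v)$ and $v\notin A$. Otherwise $\hat a_{x(v)}(v)\le2m(v)\le2a_c(v)\le4\hat a_c(v)$ for every $c$, so again $x(v)\in L(v)$. This proves (ii).

A vertex $v\in A\setminus B$ falls under the latter case. For $c\in L(v)$ we get $a_c(v)\le2\hat a_c(v)\le8\mu(v)\le16m(v)$, which is (iii). Also $m(v)\ge\mu(v)/2\ge D/48$. By (1), $|A|\le96\gamma/D+|B|\le97\gamma/D$. $\square$

**Proof of Theorem 2** For (a), we generate $K^{O(K)}$ restrictions, one of which is likely to have optimum $O(\gamma)$. Running the Min 2CNF Deletion algorithm on each of them, after a 2SAT test, then gives the result.

Let $x$ be the promised optimal coloring. Use Lemma 5 with $r=3$ and $\epsilon=1$, trying all colorings of the sample. Consider the trial that agrees with $x$, and assume that (i)–(iv) hold.

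*Coloring $A$.* By (i) and (ii), the instance induced on $A$ has a coloring from the lists $L$ of cost at most $\gamma+n|B|\le2\gamma$. Use Lemma 4 with $\epsilon=1$, $t=\lceil K\rceil$, and infinite extra costs outside the lists. With probability at least $0.9$, it gives a list coloring $y$ of $A$ of cost
$$4\gamma+O(|A|^2/K)\le4\gamma+O(|A|D)=O(\gamma).$$

For the analysis, let $z$ equal $y$ on $A$ and $x$ elsewhere. Let $E_0$ consist of the edges that meet $B$ or are violated by $z$. By (iii) and (1), $z$ violates at most $32\gamma$ edges between $A\setminus B$ and $V\setminus A$. It violates at most $\gamma$ edges inside $V\setminus A$. Hence $|E_0|=O(\gamma)$.

*Handling $X$.* Start with full candidate sets and repeat the following round.

1. Form a restriction $I$ and output it. Each $v\in A$ goes into $P$ with a list containing $y(v)$. Each $v\notin A\cup X$ goes into $P$ with a list containing $L(v)$. The vertices of $X$ are classified as in Section 3.
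2. Compute $\mathcal F$ by Lemma 2, and stop if it is empty.
3. Choose uniformly a pair in $\mathcal F$, a member $v$ of that pair, and a color $c$. If $c$ is heavy at $v$, apply $(v,c)$. Otherwise stop.

Call a round *correct* if it applies $(v,x(v))$ for some $v\in X\setminus B$. Such a round removes $x(u)$ from $S(u)$ for at most $m(v)\le D/(32kK)$ vertices $u$.

Suppose that all rounds so far were correct. There were at most $4kK$ of them, so at most $D/8$ vertices have $x(u)\notin S(u)$. By (ii), (iv), and Lemma 3, $z$ obeys the current list of every vertex of $P\setminus B$. So Lemma 2 applies to $z$ and $E_0$, and there are two cases.

- If $|\mathcal F|\le16|E_0|$, then $\operatorname{opt}(I)\le17|E_0|=O(\gamma)$, and the run has succeeded.
- Otherwise at least half of the pairs contain a vertex $v\in W$ that lies on an edge outside $E_0$ and has $z(v)\ne d(v)$. Then $v\in X\setminus B$, and the color $x(v)=z(v)$ is heavy at $v$. So the current round is correct with probability at least $1/(4k)$.

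There cannot be more than $4kK$ correct rounds. Hence a run succeeds with probability at least $(4k)^{-4kK}$. Among $\lceil3(4k)^{4kK}\rceil$ independent runs, one succeeds with probability at least $0.95$. The overall failure probability is at most $1/4$, which proves (a).

For (b), run the algorithm of (a) with $D=h/2$. Also run the algorithm of Lemma 4 on the whole graph with $\epsilon=1$ and $t=\lceil K\rceil$, and return the better coloring. If $\gamma\le hn/(4k^2)$, the first algorithm succeeds by Lemma 1. Otherwise the second gives cost $2\gamma+O(hn)=O(\gamma)$. $\square$

Above the second threshold, no Boolean problem is left to solve.

**Theorem 3** *Let $k\ge2$ and $0<\epsilon\le1$. A coloring of cost at most $(1+\epsilon)\gamma$ can be found in randomized time $2^{O(K\log K+K/\epsilon^2)}n^{O(1)}$*

*(a) for binary instances that have a $(2,D)$-spread optimal coloring, and*

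*(b) for Min $k$-Partition with minimum degree at least $\theta_2n+h$, where $h>0$ and $K=2n/h$.*

**Proof of Theorem 3** For (a), use Lemma 5 with $r=2$, again trying all colorings of the sample and analyzing the right one. Fix each vertex outside $A\cup X$ at the only color in its list. Then try both of the following options.

1. Leave $U=A\cup X$ uncolored.
2. Fix each $v\in X$ at a color that has the fewest conflicts with the vertices outside $A\cup X$. Leave $U=A$ uncolored.

We claim that in one of the options, $|U|=O(\gamma/D)$ and every fixed vertex outside $B$ agrees with $x$.

If $\gamma\ge D^2/2000$, this holds for the first option by (i) and (ii). Otherwise $|A\cup X\cup B|<D/8$, so the conflict counts in the second option are within $D/8$ of the numbers $a_c(v)$. For $v\in X\setminus B$ we have $m(v)\le D/8$ by (iv). Since $x$ is $(2,D)$-spread, $a_c(v)\ge7D/8$ for every $c\ne x(v)$. So $v$ receives $x(v)$, and the claim follows.

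In this option, the fixed colors have an extension of cost at most $\gamma+n|B|\le(1+\epsilon)\gamma$. Apply Lemma 4 to $U$ with $t=\lceil K/\epsilon^2\rceil$, charging conflicts with fixed vertices as extra costs. Since $|U|^2\le n|U|=O(K\gamma)$, the result has cost $(1+O(\epsilon))\gamma$. Rescaling $\epsilon$ proves (a).

For (b), use (a) with $D=h/2$, and also use Lemma 4 on the whole graph with the same $t$. The former succeeds if $\gamma\le hn/(4k^2)$. Otherwise the latter has additive error $O(\epsilon hn)=O(\epsilon\gamma)$. $\square$

For $h\ge n\log\log n/\log n$ we have $K\log K=O(\log n)$, so Theorems 2 and 3 give the polynomial-time algorithms in the last two rows of the table. Lemma 4 with $t=\lceil\log n\rceil$ gives the ratio $O(n^2/\log n)$ in the first row.

**Remark 1** *Suppose that on every edge, each color of one endpoint permits at most two colors of the other, as in a 2-to-2 game. If the minimum degree is $\delta>0$, every coloring is $(3,\delta)$-spread. So Theorems 1 and 2(a) apply to all such games over a fixed alphabet, with $K=2n/\delta$.*

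We next measure density by the number of edges.

**Theorem 4** *Fix $k\ge2$ and $\epsilon>0$, and let $1\le q\le n$. On graphs with at least $(1-1/k)n^2/2-qn$ edges, a $k$-coloring of cost at most $(1+\epsilon)\gamma+O_\epsilon(q^2/\log n)$ can be found in randomized polynomial time. If $q=O(\log n)$, the additive term can be omitted.*

**Proof of Theorem 4** Let $x$ be optimal, with class sizes $n_c$. Let $M$ be the number of nonadjacent pairs that receive different colors. Counting edges gives
$$M+\tfrac12\sum_c(n_c-n/k)^2\le qn+\gamma. \tag{2}$$

Try all colorings of $O(\log n)$ random vertices. With high probability, the right trial estimates every $a_c(v)$ within $n/(32k)$. Fix $v$ at color $c$ if the estimate for every other color exceeds that for $c$ by more than $n/(16k)$. By (1), every fixed vertex agrees with $x$. Let $U$ be the set of remaining vertices.

We claim that $|U|=O(q+\gamma/n)$. If some $n_c<n/(2k)$, then $qn+\gamma=\Omega(n^2)$ by (2), and the claim is trivial. So assume that all $n_c\ge n/(2k)$. Each $v\in U$ has a color $c\ne x(v)$ with $a_c(v)\le m(v)+n/(8k)$. Hence either $m(v)\ge n/(8k)$, or $v$ is nonadjacent to at least $n/(4k)$ vertices of color $c$. The claim follows from (1) and (2).

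Apply Lemma 4 to $U$ with accuracy $\epsilon/3$ and $t=\lceil\log n\rceil$. Since $|U|^2=O(q^2+\gamma)$, for large $n$ the cost is at most $(1+\epsilon/2)\gamma+O_\epsilon(q^2/\log n)$.

Now let $q=O(\log n)$. If $\gamma\ge n$, the additive term is at most $\epsilon\gamma/2$ for large $n$. Otherwise $|U|=O(\log n)$, and we can try all colorings of $U$. $\square$

## 5 Hardness of Approximating Min k-Partition

We use a known consequence of Dinur's PCP of size $N\operatorname{polylog}N$ [Din07] and the linear-size reductions of [PY91, Pet94]. There is a constant $\beta>0$ for which the following two problems are NP-hard. Under SH, neither has a randomized algorithm running in time $2^{O(t^{1-\epsilon})}$ for any $\epsilon>0$. The input is a graph $H$ with $t$ vertices, none of them isolated.

- **(P3)** Distinguish $\gamma(H,3)=0$ from $\gamma(H,3)\ge\beta t$.
- **(P2)** Given $1\le a\le t/\beta$, distinguish $\gamma(H,2)\le a$ from $\gamma(H,2)\ge a+\beta t$.

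Call nonadjacent vertices with the same neighborhood *twins*. Moving a set of twins to the color of its cheapest member does not increase the cost [KKLP97, Lemma 8]. The next construction combines the amplification of [KKLP97] with a join.

**Lemma 6** *Let $r\in\{2,3\}$, $k\ge r$, and $s\ge1$, and let $H$ be as above. One can construct a graph $J_r(H,s)$ with $n=\Theta(st)$ vertices, minimum degree at least $\theta_rn+s/k$, and $\gamma(J_r(H,s),k)=s^2\gamma(H,r)$.*

**Proof of Lemma 6** Replace each vertex of $H$ by a group of $s$ twins. Add $k-r$ independent sets of size $b=(t-1)s$, called *anchors*, and join each anchor to all vertices outside it. Every vertex has degree at least $n-b$, and $n=(k-r+1)b+s$. This gives the degree bound.

Giving each anchor a color of its own shows that the optimum is at most $s^2\gamma(H,r)$. Conversely, take an optimal coloring in which every group and every anchor is monochromatic. If two anchors share a color, the cost is at least $s^2(t-1)^2\ge s^2\gamma(H,r)$.

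Otherwise exactly $r$ colors are unused by anchors. A group that has an anchor's color pays $sb=s^2(t-1)$, which is at least the number of its edges to other groups. So we may move it to one of the $r$ colors without increasing the cost. When all such groups have been moved, the cost is $s^2$ times that of an $r$-coloring of $H$. $\square$

**Theorem 5** *Fix $0<\epsilon<1$.*

*(a) For $k\ge3$, it is NP-hard to approximate Min $k$-Partition within $n^{2-\epsilon}$ on graphs of minimum degree at least $\theta_3n+n^{1-\epsilon}$.*

*Under SH, the following hold for randomized polynomial-time algorithms.*

*(b) For $k\ge3$ and minimum degree at least $\theta_3n+n/(\log n)^{1+\epsilon}$, one can neither decide $k$-colorability nor achieve the ratio $n^2/(\log n)^{1+\epsilon}$.*

*(c) For $k\ge2$ and minimum degree at least $\theta_2n+n/(\log n)^{1+\epsilon}$, there is no approximation scheme.*

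*(d) Let $k\ge3$, and let $q=q(n)$ be polynomial-time computable with $(\log n)^{1+\epsilon}\le q\le n$. On graphs with at least $(1-1/k)n^2/2-qn$ edges, one cannot achieve the ratio $q^2/(\log n)^{1+\epsilon}$.*

**Proof of Theorem 5** The minimum degree of $J_r(H,s)$ exceeds $\theta_rn$ by $\Omega(n/t)$. For an instance of (P3), the optimum of $J_3(H,s)$ is either $0$ or $\Omega(n^2/t)$. Taking $s$ to be a large constant power of $t$ proves (a).

Now put $\Lambda=2^{\lceil t^{1/(1+\epsilon/2)}\rceil}$ and take $s=\Lambda$. Then $t=\Theta((\log n)^{1+\epsilon/2})$, and time polynomial in $n$ is $2^{O(t^{1-\epsilon'})}$ for some $\epsilon'>0$. This proves (b). The same choice applied to (P2) and $J_2(H,s)$ rules out every ratio below $1+\beta^2$, which proves (c).

For (d), take $n=\Lambda$, and let $s$ be largest such that $J_3(H,s)$ has at most $q/2$ vertices. Since $q/t\to\infty$, we have $s=\Theta(q/t)$. Add a disjoint balanced complete $k$-partite graph to bring the number of vertices to $n$. The result has at least
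$$(1-1/k)(n-q/2)^2/2-k\ge(1-1/k)n^2/2-qn$$
edges, and its optimum is either $0$ or $\Omega(q^2/t)$. $\square$

By (b), under SH the exponent $n/h$ in Theorem 1 cannot be replaced by $(n/h)^{1-\epsilon}$. It remains to prove the converse of Theorem 2.

**Theorem 6** *Fix $k\ge3$ and $\alpha<\theta_2$. A 2CNF formula with $N$ variables and $M$ clauses can be transformed in polynomial time into a graph $G$ with $n=O(NM)$ vertices and minimum degree at least $\alpha n$, such that $\gamma(G,k)$ is the least number of violated clauses. From any coloring of $G$, an assignment of no greater cost can be computed in polynomial time.*

**Proof of Theorem 6** Discard tautologies, write a unit clause as $\ell\vee\ell$, and put $g=M+1$. We first build a graph with lists, in which color 3 means "false."

For each literal $\ell$, create a group $Y_\ell$ of $g$ vertices with list $\{1,3\}$ and a group $Y'_\ell$ of $g$ vertices with list $\{2,3\}$. Join $Y_\ell$ completely to $Y_{\neg\ell}$ and to $Y'_{\neg\ell}$, and join $Y'_\ell$ completely to $Y'_{\neg\ell}$. If the $i$th clause is $\ell_1\vee\ell_2$, join the $i$th vertex of $Y_{\ell_1}$ to the $i$th vertex of $Y'_{\ell_2}$.

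An assignment gives a list coloring in which the groups of false literals receive color 3, and the other groups receive their other color. Its monochromatic edges are exactly those of the violated clauses.

Conversely, consider a list coloring of cost at most $M$. An improper 2-coloring of $K_{g,g}$ has at least $g$ monochromatic edges. So all groups are monochromatic, exactly one of $Y_\ell,Y_{\neg\ell}$ has color 3, and the same holds for the primed groups. The joins between $Y_\ell$ and $Y'_{\neg\ell}$ make these two choices agree. Hence the coloring comes from an assignment.

To enforce the lists, add a complete $k$-partite graph with parts $Z_1,\dots,Z_k$, where $|Z_3|=g$ and the other parts have size $b\ge g$. Join each earlier vertex to every $Z_c$ with $c$ outside its list. All degrees are at least $(k-2)b$, and $n=(k-1)b+(4N+1)g$. Since $\alpha<\theta_2$, a suitable $b=O(Ng)$ gives the degree bound.

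Every list coloring extends at no cost by giving $Z_c$ the color $c$. Given any coloring of $G$, first make each set $Z_c$ of twins monochromatic. If the cost still exceeds $M$, output any assignment. Otherwise the parts have distinct colors, and after renaming the colors all lists are obeyed. We then read off an assignment of the same cost. $\square$

**Remark 2** *Lemma 6 with $r=2$ and $s=1$ shows that the problem is at least as hard as Min 2-Partition even at the endpoint $\alpha=\theta_2$. The recent preprint [Ope26] proves that Min 2-Partition on simple unweighted graphs is NP-hard to approximate within any constant. Given that result, and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a constant ratio is achievable at a fixed $\alpha$ exactly when $\alpha>\theta_2$.*
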